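# Critical Context Size of Hierarchical Agents with Black-Box Tools

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much context an agent needs to solve a task by hierarchical delegation in polynomial time. A task is a computation graph of black-box tools, each with at most two arguments and a $w$-bit response. The agent has an unbounded stack of suspended quests and may summarize or encode what it has seen in any way. Our lower bounds are for random tools, with $w$ at least a large constant times the logarithm of the task size.

For every system of recurrences we identify an integer $\kappa$, its feedback width, at which the cost changes abruptly. With room for $\kappa+2$ responses and $O(\log n)$ further bits, $n$ rounds take polynomial time. With $(\kappa-\delta)w$ bits, for any fixed $\delta>0$, they take $2^{\Omega(\min(n,w))}$ steps.

For arbitrary graphs and any fixed $\gamma>0$, we show that an agent running for $T\le 2^{w/8}$ steps can be replaced by one that stores responses verbatim, takes $O(T^{1+\gamma})$ steps, and uses a constant factor more context. Consequently, when $w$ is superlogarithmic, a context of constantly many responses gives polynomial time exactly when the graphs have polynomial-size unfoldings of bounded treewidth.

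## 1 Introduction

Agents built on language models (LMs) often cope with a limited context by delegating. A task is suspended, a sub-task is solved in a fresh context, and only its result comes back.

The computational power of this pattern is well understood. Viriyasuthee (2026) formalizes it as the Finite Quest Decision Process (FQDP) and identifies it with the deterministic pushdown automaton. Yang, Srebro and Li (2026) show that recursion with context $S$, at least the input length, decides everything decidable in time $2^{O(S)}$. This parallels Cook's (1971) theorem on auxiliary pushdown automata.

Its running time is less well understood. Viriyasuthee evaluates a computation graph on $N$ tasks in $O(2^N)$ steps by delegation, against $O(N^2\log N)$ with retrieval, but the exponential figure is the cost of one particular strategy. Yang et al. also note that repeated calls can inflate running time. Lower bounds are known for pebbling strategies, which treat each intermediate result as an indivisible token. Pippenger (1981) proved an exponential time–space trade-off for pebbling with a stack, and Zhao et al. (2026) prove a polynomial trade-off for agents with persistent memory that handle results vertex by vertex. An LM need not handle results this way, since it can summarize, merge and re-encode them.

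We ask how large the context must be before delegation becomes efficient on a given task, when all such strategies are allowed.

Consider the recurrence $F(t)=f_t(F(t-1),F(t-100))$. An agent that holds 100 responses and a counter runs it in linear time. One might expect an agent with room for 99 to be slightly slower, because it has an unlimited stack on which to park the missing value. We prove that it needs exponential time when the tools are black boxes with long responses, however it compresses its context.

Every system of recurrences has such a threshold, and we locate it to within two responses. We then give a graph invariant that captures the optimal cost on an arbitrary computation graph, up to a constant factor in context and an arbitrarily small loss in the exponent of time. Table 1 lists the results.

The proofs build on the counting argument that extracts a pebbling from a random-oracle computation (Dwork, Naor and Wee, 2005; Dziembowski, Kazana and Wichs, 2011; Alwen and Serbinenko, 2015). That argument bounds pebbles by total memory, which is unbounded here. We apply it to selected fragments of a run that can be replayed without being given the stack.

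| Task | Context (bits) | Steps | Result |
|---|---|---|---|
| Recurrences, $n$ rounds | $(\kappa+2)w+O(\log n)$ | $n^{O(1)}$ | Theorem 2 |
| Recurrences, $n$ rounds | $(\kappa-\delta)w$ | $2^{\Omega(n)}$ | Theorem 2 |
| Any graph $G$ | $O(Cw)$ | between $\Omega(D_{O(C)}(G)^{1/(1+\gamma)})$ and $3D_C(G)$ | Theorem 4 |
| Hardest $N$-node graph | $\Theta(Cw)$ | $2^{\Theta(N/C)}$, up to a polynomial factor | Theorem 6 |

*Table 1: Main results. Here $\kappa$ is the feedback width and $D_C$ is the delegation cost. Lower bounds assume random tools, require $w$ to be at least a large constant times the logarithm of the graph size, and hold only up to $2^{\Omega(w)}$ steps.*

## 2 Hierarchical Agents with Black-Box Tools

### 2.1 Definitions and Mechanics

A ***computation graph*** is a directed acyclic graph $G$ with $N\ge 8$ nodes, in-degree at most two, and a designated output node. Each node $v$ has a ***tool*** $f_v$, which takes one $w$-bit argument per predecessor and returns $w$ bits. The ***response*** $a_v$ is the value of $f_v$ on the responses of the predecessors. Logarithms are binary.

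A ***hierarchical agent*** has a context of $B$ bits, with a fixed initial value, and a stack of frames, initially empty. In each step it uses its context to choose one of four actions:

1. ***Discover input.*** Call any tool on any arguments, and update the context using the answer.
2. ***Discover sub-quest.*** Push a frame computed from the context, and update the context.
3. ***Complete quest.*** Pop the top frame, and update the context using that frame.
4. ***Stop.*** Announce a $w$-bit string. This requires an empty stack.

All choices and updates are arbitrary functions. They may depend on $G$, on $w$ and on a random string, but the tools are accessible only through calls. This is the pushdown form of the FQDP, with the context size as a parameter and unrestricted access to the graph.

The agent ***evaluates $G$ in $T$ steps*** if, with probability at least $1/2$, it stops within $T$ steps and announces the output's response. The probability is over its random string and independent, uniformly random tools. The agents in our upper bounds are deterministic and correct for all tools.

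A retrieval store of $M$ bits can be regarded as part of the context. Every lower bound below therefore applies to agents with such a store, with $B+M$ in place of $B$.

### 2.2 Replays

A call to $f_v$ is ***true*** if its arguments are the responses of the predecessors of $v$. Such a call ***computes*** $v$ and ***uses*** each predecessor. A sequence of steps ***guesses*** $u$ if it uses $u$ without having computed $u$ earlier in that sequence. These definitions give the following rule.

> **Path rule.** If a sequence computes the last node of a directed path and guesses none of the other nodes, then it computes every node of the path. The first computations occur in the order of the path.

A ***replay*** is a list of time intervals of a run, possibly overlapping, with one condition. For every pop, the matching push must lie in the same interval or in one listed earlier. We treat a replay as the sequence of its steps in the listed order.

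**Lemma 1.** *Let $0<\varepsilon\le 1/8$ and $N,T\le 2^{\varepsilon w}$. Suppose an agent with $B$ bits of context evaluates $G$ in $T$ steps, and put*
$$c=\frac{B/w+4\varepsilon}{1-3\varepsilon}.$$
*Then it has a run of at most $T$ steps that stops, computes the output and all its ancestors, and in which every replay of $\mu\le N$ intervals guesses at most $\mu c$ nodes.*

*Proof Sketch.* A replay can be reproduced from one context and three counters per interval. Each guess predicts $w$ random bits, so a short description cannot support many guesses. Appendix A gives the full proof. ∎

The remaining lower-bound arguments are combinatorial statements about this one run.

## 3 Recurrent Workflows

### 3.1 Feedback Width

A ***system of recurrences*** is a finite directed multigraph whose vertices are called variables. Each arc carries an integer ***delay*** $d\ge0$, and parallel arcs have different delays. Each variable has at most two incoming arcs, and each cycle has positive total delay. Every variable can reach a designated variable $o$.

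Running the system for $n$ rounds gives a computation graph $G_n$ with nodes $(x,t)$ for $1\le t\le n$. An arc from $y$ to $x$ with delay $d$ gives an edge from $(y,t-d)$ to $(x,t)$ whenever $t-d\ge1$. The output is $(o,n)$, and each node has its own tool.

Let $\Gamma$ be a strongly connected component that contains a cycle. Let $\nu(\Gamma)$ be the largest total delay of a family of vertex-disjoint cycles in $\Gamma$. Let $p(\Gamma)$ be the greatest common divisor of the delays of its cycles. The ***feedback width*** of the system is
$$\kappa=\max_\Gamma\ \frac{\nu(\Gamma)}{p(\Gamma)},$$
with $\kappa=0$ if there are no cycles. Finding $\nu(\Gamma)$ is an assignment problem, so $\kappa$ is computable in polynomial time.

**Theorem 2.** *Fix a system of recurrences with feedback width $\kappa$.*

1. *A hierarchical agent with $(\kappa+2)w+O(\log n)$ bits of context evaluates $G_n$ in $n^{O(1)}$ steps.*
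2. *For each $0<\delta\le1$ there is a $\gamma>0$ such that the following holds for all large $n$ and all $w\ge\gamma^{-1}\log n$. Every hierarchical agent with at most $(\kappa-\delta)w$ bits of context needs at least $2^{\gamma\min(n,w)}$ steps to evaluate $G_n$.*

*Proof Sketch.* By duality for the assignment problem, the relevant part of each component has a moving cut of at most $\kappa$ nodes. The agent advances this cut and recomputes values from earlier components on demand. Conversely, the widest component unrolls into $\kappa$ disjoint paths that repeatedly feed one another, and Theorem 3 below applies. Appendix C gives the full proof. ∎

The theorem separates polynomial from superpolynomial time whenever $w=\omega(\log n)$. Both ends of the range from $\kappa$ to $\kappa+2$ occur. The recurrence $F(t)=f_t(F(t-1),F(t-k))$ has $\kappa=k$ and runs in linear time with $kw+O(\log n)$ bits. An acyclic system has $\kappa=0$, but by Lemma 1 a true call with two arguments already needs $(2-o(1))w$ bits in this regime.

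The threshold depends on feedback and can be far below the total amount of state. Take a pipeline of $d$ stages,
$$x_i(t)=f_{i,t}\big(x_i(t-k),\,y_i(t)\big),\qquad y_i(t)=g_{i,t}\big(x_i(t-1),\,x_{i-1}(t)\big),$$
where $y_1$ has no second argument. Its feedback width is $k$ for every $d$. If $y_1(t)$ also reads $x_d(t-1)$, that one arc raises the width to $dk$.

### 3.2 Braids

The lower bound does not need periodicity. A ***$k$-braid of length $L$*** consists of $k$ vertex-disjoint directed paths, called ***strands***, together with ***levels*** $Z_0,\dots,Z_L$. Each level consists of one node from each strand. Every node of $Z_{i-1}$ is a proper ancestor in $G$ of every node of $Z_i$, and all levels consist of ancestors of the output.

**Theorem 3.** *Suppose $G$ contains a $k$-braid of length $L$. Let $0<\delta\le1$ and $\varepsilon=\delta/(14k)$, and assume $N\le2^{\varepsilon w}$. If an agent with at most $(k-\delta)w$ bits of context evaluates $G$ in $T$ steps, then*
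$$T\ \ge\ \min\left\{2^{\varepsilon w},\ 2^{\lfloor \delta L/(32k^3)\rfloor}\right\}.$$

*Proof Sketch.* We show that a quest which climbs the braid to level $h+O(k^3/\delta)$ contains two disjoint parts which each climb to level $h$. Otherwise it climbs in small increments, and in every stretch of $4k$ levels there is a moment when it relies on $k$ remembered responses. Its context is too small for these, so the rest must come from frames pushed earlier. All those frames can be regenerated from a single context. Hence $m$ stretches yield $mk$ guesses from only $m+1$ contexts, which contradicts Lemma 1 for large $m$. Appendix B gives the full proof. ∎

For example, consider an $n\times n$ dynamic-programming table in which each entry depends on its left and lower neighbors. Parallel staircases form $k$-braids of length $\Omega(n/k)$ for every fixed $k$. When $w=\omega(\log n)$, no context of $O(w)$ bits gives polynomial time on this table.

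## 4 Simulating General Computation Graphs

We next describe the optimal cost on an arbitrary graph. A ***quest*** $P\to Q$ asks for the responses of a node set $Q$, given those of a node set $P$. A ***$C$-plan*** derives quests, all with $|P|,|Q|\le C$, by two rules:

- ***Move.*** Derive $P\to Q$ at cost 1 if $Q\subseteq P$, or if $Q\subseteq P\cup\{v\}$ for a node $v$ whose predecessors all lie in $P$.
- ***Delegate.*** From $P_1\to Q_1$ and $P_2\to Q$, derive $P\to Q$ if $P_1\subseteq P$ and $P_2\subseteq P\cup Q_1$. The costs add.

The ***delegation cost*** $D_C(G)$ is the least cost of a $C$-plan for $\emptyset\to\{\text{output}\}$. Plans store responses verbatim and are a form of Pippenger's (1981) pebbling with a stack. There are $N^{O(C)}$ rule instances, so Knuth's (1977) algorithm finds an optimal plan in time $N^{O(C)}$.

**Theorem 4.** *Let $G$ be any computation graph.*

1. *An agent with $Cw+O(C\log N)$ bits of context evaluates $G$ in $3D_C(G)$ steps.*
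2. *For each $\gamma>0$ there is a constant $a$, depending only on $\gamma$, with the following property. If an agent with $B\ge w$ bits of context evaluates $G$ in $T$ steps, where $N,T\le2^{w/8}$, then*
$$D_{\lfloor aB/w\rfloor}(G)\le a\,T^{1+\gamma}.$$

*Proof Sketch.* The first part executes a plan. For the second, we split the run into a constant number of much smaller replays, each with at most two intervals. This way of splitting a pushdown computation goes back to Lewis, Stearns and Hartmanis (1965) and Ruzzo (1980). Together the replays guess $O(B/w)$ nodes, which a plan can hold verbatim. The plan obtains those nodes recursively, in bounded batches so that the context does not grow with the depth. Appendix D gives the full proof. ∎

For a constant number of responses, the criterion can be put in standard graph terms. An ***unfolding*** of $G$ is an acyclic graph with a map to $G$ whose image contains the output. The map must send the predecessors of each node bijectively onto the predecessors of its image. The graph $G$ and the exploration tree of naive recursion are the two extreme examples.

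**Corollary 5.** *Consider a family of computation graphs with $w=\omega(\log N)$. Hierarchical agents with $O(w)$ bits of context evaluate the family in polynomial time if and only if it has unfoldings of polynomial size and bounded treewidth.*

### 4.1 Complexity Analysis

The benchmark of Viriyasuthee (2026) is the Bounded Maximum-Dependency Computation Graph (BMCG). It has $N$ ordered original nodes, each of which depends on all earlier ones through a private tree of proxy nodes. We take these trees to be binary.

**Theorem 6.** *There is an absolute constant $a>0$ for which the following holds.*

1. *Let $B\ge w$ and $N^2\le2^{w/8}$. On some graph with at most $N$ nodes, every agent with $B$ bits of context needs at least $\min\{2^{w/8},2^{aNw/B-2}\}$ steps. The same bound holds on every BMCG with $N$ original nodes.*
2. *For each integer $b\ge1$, every $N$-node graph has $D_{3b}\le b\,2^{\lceil N/b\rceil}$. The BMCG whose proxy trees are chains, absorbing dependencies in increasing order, has $D_{3b}\le Nb\,2^{\lceil N/b\rceil}$.*

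The proof is in Appendix E. For pebbling strategies, a trade-off of this form is due to Pippenger (1981). The new point is that it holds for arbitrary encodings. When $w=\omega(\log N)$, polynomial time on all $N$-node graphs requires context and retrieval store together to hold $\Omega(N/\log N)$ responses, and this order suffices.

## 5 Conclusion

For hierarchical agents with black-box tools and superlogarithmic response length, we have shown that (1) the context needed to run a system of recurrences in polynomial time is its feedback width, to within two responses; (2) on every graph, verbatim plans match any agent running for at most $2^{w/8}$ steps, up to a constant factor in context and a small loss in the exponent of time; and (3) a constant number of responses gives polynomial time exactly when there are small unfoldings of bounded treewidth.

These results have limits. The lower bounds stop at $2^{\Omega(w)}$ steps. They do not cover tools whose internal structure the agent can exploit, or machines that guess responses nondeterministically at no cost. The best polynomial running time above the threshold also remains open.

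## 6 Declaration of LM Usage

This manuscript, including its proofs, was written by a language model.

## Appendix A: Analysis of Replays

**Lemma 7.** *A fixed deterministic procedure that makes at most $q$ calls to random tools guesses at least $g$ nodes with probability at most $(Nq2^{-w})^g$.*

*Proof.* Choose independent uniform strings $a_v$ and independent uniform tables $f'_v$. Let $f_v$ agree with $f'_v$, except that its value on the strings of the predecessors of $v$ is $a_v$. Every collection of tools arises in the same number of ways. The tools are therefore uniform, and the $a_v$ are their responses.

Fix a set $S$ of $g$ nodes and an index $i_u\le q$ for each $u\in S$. Let $E$ be the event that, for every $u\in S$, call $i_u$ is the first to use $u$ and no earlier call computes $u$. We show that on $E$ the responses in $S$ are determined by $f'$ and the responses outside $S$.

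Run the procedure. Before answering call $i$, read $a_u$ from its arguments for each $u$ with $i_u=i$. Suppose the call is to $f_v$.

- If a predecessor of $v$ lies in $S$ and has not been read, the call cannot be true. Answer with $f'_v$.
- Otherwise we can test whether the call is true. If it is not, answer with $f'_v$. If it is, then $E$ implies that $v$ is outside $S$ or has been read, so we can answer $a_v$.

This recovers all responses in $S$, so $\Pr[E]\le2^{-gw}$. There are at most $(Nq)^g$ choices of $S$ and the indices. ∎

*Proof of Lemma 1.* Fix the agent's random string and consider its first $T$ steps. Describe each interval of a replay by its start time, length, initial stack height and initial context. There are at most $2^{\mu(B+3\varepsilon w)}$ descriptions with $\mu$ intervals.

Each description defines a procedure that simulates the intervals in the listed order. It records each push with its time and height. For a pop at time $t$ from height $h$, it supplies the frame of the latest recorded push to height $h$ before time $t$, and it aborts if there is none. On the description of an actual replay this is the correct frame, so the procedure makes exactly the calls of the replay.

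For $\mu\le N$ the procedure makes at most $NT$ calls. By Lemma 7 it guesses more than $\mu c$ nodes with probability at most
$$2^{-(1-3\varepsilon)w\mu c}=2^{-\mu(B+4\varepsilon w)}.$$
Since $2^{\varepsilon w}\ge N\ge8$, a union bound over all descriptions gives failure probability at most $\sum_{\mu\ge1}2^{-\mu\varepsilon w}\le1/7$.

Now regard the stop action as a call to an extra node whose only predecessor is the output. The extra node cannot be guessed. By Lemma 7, the run as a whole guesses some node with probability at most $NT2^{-w}\le1/8$.

As $1/7+1/8<1/2$, some successful run avoids both events. By the path rule it computes the output and all its ancestors. ∎

We fix this run from now on and omit its stop action. An interval is ***balanced*** if it contains the partner of each of its pushes and pops. A nonempty balanced interval has one of three forms:

- a single call;
- a matching push and pop around a balanced, possibly empty, interval;
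- a concatenation of two nonempty balanced intervals.

Decomposing the run recursively gives a ***parse tree*** with at most $2T$ vertices. A vertex of the first kind owns its call. A vertex of the second kind owns its push and pop. A vertex of the third kind has two children and owns no step.

A ***piece*** is the subtree of a vertex with at most one proper subtree removed. Its steps, in time order, form a replay of at most two intervals. Thus a piece, and every prefix of its steps, guesses at most $2c$ nodes.

**Lemma 8.** *Let $X$ be a piece with $n\ge1$ marked vertices, and let $r\ge2$ be an integer. The steps of $X$ can be partitioned among at most $8r$ disjoint pieces inside $X$, each of which is a single vertex or has fewer than $n/r$ marked vertices.*

*Proof.* Repeatedly select a lowest vertex whose remaining subtree in $X$ has at least $n/r$ marks, and set that subtree aside. This selects at most $r$ vertices. If $X$ has a removed subtree, also select its parent. Close the selection under lowest common ancestors, which gives at most $2r+1$ vertices.

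Deleting these from $X$ leaves at most $4r+3$ components, each with fewer than $n/r$ marks. At most one selected vertex hangs directly below a component, since two would have their lowest common ancestor inside it. So each component is a piece. Each selected vertex either is a piece by itself or owns no step. The total is at most $6r+4\le8r$. ∎

## Appendix B: Analysis of Braids

We prove Theorem 3. Assume $T\le2^{\varepsilon w}$ and take the run from Lemma 1. Since $4\varepsilon+3k\varepsilon\le\delta/2$, we have $c\le k-\delta/2$. Put
$$m=\lceil2k/\delta\rceil,\qquad g=8k^2(m+1)\le32k^3/\delta.$$
It suffices to prove $T\ge2^{\lfloor L/g\rfloor}$. We may assume $L\ge g$, so $m+1\le N$. Since $(m+1)\delta/2>k$, Lemma 1 gives two bounds:

- **(B1)** A replay of one interval guesses at most $k-1$ nodes.
- **(B2)** A replay of $m+1$ intervals guesses fewer than $mk$ nodes.

The ***zone*** $V_i$ consists of all nodes on directed paths from $Z_{i-1}$ to $Z_i$, endpoints included. If $j\ge i+2$, then $V_i$ and $V_j$ are disjoint. Indeed, a common node would give a path from $Z_{j-1}$ back to $Z_i$, and hence a cycle. So a set of $k-1$ nodes meets at most $2k-2$ zones, and it misses at least one strand.

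An interval ***touches*** level $i$ if it computes a node of $Z_i$. It ***reaches*** $h$ if it touches all of the levels $0,\dots,h$.

**Lemma 9.** *A balanced interval that does not reach $h$ touches at most $2k$ levels above $h$.*

*Proof.* Suppose it touches more. By (B1), it touches some level $i>h$ and guesses nothing in $V_i$. By the path rule it computes all of $Z_{i-1}$. Applying the path rule to a strand with no guessed node shows that it reaches $i-1\ge h$. ∎

The next lemma adapts the unblocked-path argument of Paterson and Hewitt (1970) and Cook (1974).

**Lemma 10.** *Let $U=V_{j+1}\cup\dots\cup V_{j+4k}$. Let $I$ be an interval that guesses nothing in $U$ and computes some $z\in Z_{j+4k}$, first at time $\tau$. Suppose $I$ is divided into consecutive subintervals, called atoms, each touching at most $2k$ of the levels $j,\dots,j+4k$. Then some atom starts at a time $t\le\tau$ such that $[t,\tau]$ guesses at least $k$ nodes of $U$.*

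*Proof.* For each atom start $t\le\tau$, let $P_t$ be the set of nodes of $U$ guessed by $[t,\tau]$. Suppose that $|P_t|\le k-1$ for every such $t$.

Call a directed path a *route* if it starts at a node $y_j\in Z_j$, passes through nodes $y_i\in Z_i$ in order, and ends at $y_{j+4k}=z$. Routes lie in $U$. We show by induction that, for every $t$, some route avoids $P_t$. At the first atom $P_t$ is empty.

Suppose the route $\pi$ avoids $P_t$, and the next atom starts at $t'\le\tau$. The atom $[t,t')$ guesses no node of $\pi$. If it computed $y_{j+2k}$ or a later node of $\pi$, the path rule would make it touch $2k+1$ levels. So it computes none of these nodes. Every node of $P_{t'}$ either belongs to $P_t$ or is computed in $[t,t')$. Hence the part of $\pi$ from $y_{j+2k}$ onward avoids $P_{t'}$.

Among the $2k$ zones $V_{j+2k+1},\dots,V_{j+4k}$, some zone $V_l$ misses $P_{t'}$. Some strand also misses $P_{t'}$. Follow that strand from $Z_j$ to $Z_{l-1}$, cross $V_l$ to $y_l$, and continue along $\pi$. This route avoids $P_{t'}$, which completes the induction.

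Finally, let $t$ be the start of the atom containing $\tau$. The interval $[t,\tau]$ computes $z$ and guesses no node of some route. By the path rule, this one atom touches all $4k+1$ levels, a contradiction. ∎

**Lemma 11.** *If the interval $I$ of a parse vertex reaches $h+g$, where $h\ge0$, then two of its descendants have disjoint intervals that both reach $h$.*

*Proof.* Suppose not.

*Atoms.* Starting from the given vertex, descend to a child that reaches $h$ for as long as one exists. Call this path the spine. A child that hangs off the spine does not reach $h$. Divide $I$ into atoms of two kinds: the intervals of these children, and the single steps owned by spine vertices. By Lemma 9, every atom touches at most $2k$ levels above $h$.

Every push owned by the spine precedes every pop owned by the spine. Let $A$ be the part of $I$ before the first such pop, or all of $I$ if there is none. Consider any subinterval of $I$ that begins at the start of an atom. Each of its pops has its partner in that subinterval or in $A$. If the subinterval lies inside $A$, it is a replay by itself.

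*Stretches.* By (B1), the guesses of $I$ meet at most $2k-2$ zones. Also
$$g-1\ge(2k-1)(4k+1)(m+1).$$
So among $V_{h+2},\dots,V_{h+g}$ there is a block of $(4k+1)(m+1)$ consecutive zones in which $I$ guesses nothing. Let the block begin with $V_{j_0+1}$, so that $j_0>h$. For $r=0,\dots,m$, put
$$j_r=j_0+r(4k+1),\qquad U_r=V_{j_r+1}\cup\dots\cup V_{j_r+4k}.$$
The sets $U_r$ are disjoint. Choose a node $z_r\in Z_{j_r+4k}$ that $I$ computes, and let $\tau_r$ be the first time it does so. By Lemma 10 there is an atom start $t_r$ such that $[t_r,\tau_r]$ guesses at least $k$ nodes of $U_r$.

For $r\ge1$, every node of $U_r$ is a proper descendant of $z_{r-1}$ along a path inside the block. By the path rule,
$$I\text{ computes no node of }U_r\text{ at or before time }\tau_{r-1}.\tag{1}$$
In particular, $\tau_0<\tau_1<\dots<\tau_m$.

*Contradiction.* If $\tau_0\in A$, then $[t_0,\tau_0]$ is a replay of one interval with at least $k$ guesses, contrary to (B1). Otherwise $A$ ends before $\tau_0$. Consider the replay
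$$A,\ [t_1,\tau_1],\ \dots,\ [t_m,\tau_m].$$
Everything listed before $[t_r,\tau_r]$ ends by time $\tau_{r-1}$, and by (1) computes nothing in $U_r$. The guesses of $[t_r,\tau_r]$ in $U_r$ are therefore guesses of the whole replay. This gives at least $mk$ guesses, contrary to (B2). ∎

The full run reaches $L$, and an interval that reaches 0 contains a step. Induction with Lemma 11 gives $T\ge2^{\lfloor L/g\rfloor}$, which proves Theorem 3. ∎

## Appendix C: Analysis of Recurrent Workflows

We prove Theorem 2. Constants in this appendix may depend on the system. Fix a component $\Gamma$ with a cycle, and write $\nu=\nu(\Gamma)$ and $p=p(\Gamma)$. First unroll $\Gamma$ over all integer times.

**Classes.** Fix a base variable in $\Gamma$. Let $\varphi(x)$ be the delay, modulo $p$, of a walk from the base to $x$. This is well defined because $\Gamma$ is strongly connected and closed walks have delays divisible by $p$. The *class* of $(x,t)$ is $t-\varphi(x)$ modulo $p$, and edges preserve classes.

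The delays of closed walks at the base are closed under addition and have greatest common divisor $p$. They therefore include all large multiples of $p$. So there is a constant $n_0\ge1$ such that $(y,t)$ is an ancestor of $(x,t')$ whenever the two have the same class and $t'-t\ge n_0$.

A cycle of total delay $D$ unrolls into $D$ disjoint two-way infinite paths, with $D/p$ in each class. An optimal family of cycles thus gives $\nu/p$ disjoint paths in each class.

**Lower bound.** Assume $\kappa\ge1$, and choose $\Gamma$ with $\nu/p=\kappa$. Take a variable $x\in\Gamma$ and a path from $x$ to $o$, of delay $d_0$. Use as strands the $\kappa$ paths in the class of $(x,n-d_0)$.

Let $d_{\max}$ be the largest delay of an arc. Let $Z_i$ contain the first node on each strand whose time is at least $1+i(n_0+d_{\max})$. Nodes in consecutive levels are at least $n_0$ apart in time. Keep the levels whose times are all at most $n-d_0-n_0$. They form a $\kappa$-braid of length $\Omega(n)$ in $G_n$. Since $G_n$ has $O(n)$ nodes, Theorem 3 gives part 2 for a small enough $\gamma$.

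**Moving cuts.** The following construction is a form of register minimization by retiming (Leiserson and Saxe, 1991). For $x,y\in\Gamma$, let $M(y,x)$ be the largest delay of an arc from $y$ to $x$. If there is no such arc, put $M(y,x)=0$ when $x=y$ and $M(y,x)=-\infty$ otherwise. The largest sum of entries of $M$ along a permutation is $\nu$.

By duality for the assignment problem (Egerváry, 1931), there are integers $\alpha(x),\beta(x)$ with
$$\alpha(y)-\beta(x)\ge M(y,x),\qquad\sum_x\big(\alpha(x)-\beta(x)\big)=\nu.$$
In particular $\alpha(x)\ge\beta(x)$. Call $(x,t)$ *future at stage $s$* if $t>s-\beta(x)$, and put
$$K_s=\{(y,t):s-\alpha(y)<t\le s-\beta(y)\}.$$
Then $|K_s|=\nu$. If $(x,t)$ is future and has a predecessor $(y,t-d)$ in $\Gamma$, then
$$t-d>s-\beta(x)-d\ge s-\alpha(y).$$
So that predecessor is future or lies in $K_s$. Each of the $\nu$ disjoint infinite paths enters the future and hence meets $K_s$. It follows that $K_s$ has exactly $\nu/p\le\kappa$ nodes in each class. Also, every node of $K_{s+1}$ lies in $K_s$ or is future at stage $s$.

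**Upper bound.** We define a procedure for each component, in topological order. A component without a cycle obtains the target's predecessors from earlier procedures and calls one tool.

For a target $(x,t)$ in $\Gamma$, work only in its class and omit nodes with times outside $[1,n]$. Start at the stage $s=\min_y\beta(y)$, at which all existing nodes are future. Keep the responses of $K_s$ in at most $\kappa$ slots of the context.

Expand each node of $K_{s+1}$ through its predecessors until reaching $K_s$, a source, or an earlier component. The expanded nodes are future and have times at most $s+O(1)$. Each result is therefore a formula of bounded size.

Evaluate these formulas using two scratch slots, keeping pending operands on the stack. To obtain a leaf from an earlier component, push the whole context and run that component's procedure. Then pop the context, placing the result in a scratch slot. Push the value of each finished formula. When all are finished, discard $K_s$ and pop the values of $K_{s+1}$ into its place.

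At stage $s=t+\beta(x)-1$, the target is itself given by a formula of bounded size, which we evaluate in the same way.

The context holds at most $\kappa+2$ responses, a constant number of indices and a finite control state. A procedure takes $O(n)$ steps of its own and calls earlier procedures $O(n)$ times. The total is $O(n^d)$, where $d$ is the largest number of components on a directed path. ∎

## Appendix D: Analysis of Plans

*Proof of Theorem 4, part 1.* Fix an optimal last rule for each derivable quest. The context holds the current quest $P\to Q$, the responses of $P$, and constantly many control bits, one of which records whether the stack is empty.

A move needs at most one call, and a move without a call is merged into the next action. To delegate, the agent pushes its context and performs $P_1\to Q_1$. It then pops, keeps the responses of $P_2$, and continues with $P_2\to Q$. A plan with $D$ moves has $D-1$ delegations, so it takes at most $3D$ steps. ∎

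*Proof of Theorem 4, part 2.* Apply Lemma 1 with $\varepsilon=1/8$, so that $c\le2.4B/w$. Choose an integer $r\ge2$ with $\log_r33\le\gamma$, and put $q=\lceil16rc\rceil$ and $C=2q$. Write $\operatorname{In}(R)$ for the set of nodes guessed by a sequence $R$. We prove the following claim by induction on $i$.

> Let $X$ be a piece with at most $r^i$ vertices, let $R$ be a prefix of its steps, and let $Q$ be a set of at most $q$ nodes computed by $R$. Then $\operatorname{In}(R)\to Q$ has a $C$-plan of cost at most $(33r)^i$.

For $i=0$, the sequence $R$ contains at most one call, and one move suffices.

For $i>0$, mark every vertex of $X$ and apply Lemma 8. This gives at most $8r$ pieces $Y$, each with at most $r^{i-1}$ vertices. They divide $R$ into consecutive intervals $I_1,\dots,I_\ell$, with $\ell\le16r$, each inside one piece. Put
$$W=Q\cup\bigcup_Y\operatorname{In}(Y\cap R).$$
Then $|W|\le q+16rc\le C$ and $\operatorname{In}(R)\subseteq W$. Let $H_j$ consist of $\operatorname{In}(R)$ and those nodes of $W$ that are computed in $I_1,\dots,I_j$. Thus $H_0=\operatorname{In}(R)$ and $Q\subseteq H_\ell$.

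Let $Y$ be the piece containing $I_j$, and let $R_j$ be its prefix ending with $I_j$. We check that $\operatorname{In}(R_j)\subseteq H_{j-1}$. A node guessed by $R_j$ belongs to $W$. If $R$ does not guess it, then $R$ computes it before its first use in $R_j$. That computation lies outside $Y$, and hence in an interval before $I_j$.

The set $H_j\setminus H_{j-1}$ has at most $2q$ nodes, all computed by $R_j$. Split it into two batches of size at most $q$. By induction, each batch has a plan from $\operatorname{In}(R_j)$ of cost at most $(33r)^{i-1}$.

Delegate these batches in order, retaining all results, and finish with the move $H_\ell\to Q$. The retained set always lies in $W$. The cost is at most
$$1+32r(33r)^{i-1}\le(33r)^i,$$
which proves the claim.

Apply the claim to the whole run, which guesses nothing by the proof of Lemma 1. Taking $i=\lceil\log_r(2T)\rceil$ gives $D_C(G)\le33r(2T)^{1+\gamma}$, with $C=O(rB/w)$. ∎

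*Proof of Corollary 5.* Since $w=\omega(\log N)$, every polynomial in $N$ is eventually below $2^{w/8}$. By Theorem 4, it suffices to compare unfoldings with polynomial-cost $C$-plans for constant $C$.

*From a plan to an unfolding.* Execute the plan. Whenever a move computes $v$, create a copy of $v$ with edges from the held copies of its predecessors. This gives an unfolding with at most $D_C(G)$ nodes.

Give each delegation a bag containing the copies held for $P$, $Q_1$ and $Q$. Give each move a bag containing its input copies and its new copy. Copies are passed only along edges of the derivation tree, so these bags form a tree decomposition of width less than $3C$.

*From an unfolding to a plan.* We use separator recursion, as in Gál and Jang (2016). Let the unfolding have $S$ nodes and treewidth at most $k$, and fix a topological order. For any nonnegative node weights, deleting some $k+1$ or fewer nodes leaves components that each have at most half the total weight (Robertson and Seymour, 1986).

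Let $A$ be a node set whose set $\partial A$ of outside neighbors has size at most $4(k+1)$. Given $v\in A$, we construct a plan that obtains $v$ from the nodes of $\partial A$ preceding it.

Apply the separator property twice, with unit weights on $A$ and on $\partial A$. Let $X$ be the part of the two separators inside $A$. Each component $A'$ of $A\setminus X$ satisfies
$$|A'|\le|A|/2,\qquad|\partial A'|\le|\partial A|/2+2(k+1)\le4(k+1).$$
Compute the nodes of $X\cup\{v\}$ up to $v$ in topological order, retaining them. Each required predecessor is already held or lies in some $A'$. In the second case, the nodes of $\partial A'$ preceding it are held, so we obtain it recursively.

This uses $O(k)$ slots and $O(k)$ recursive calls on sets of half the size. Starting from the whole unfolding gives cost $(2S)^{O(\log(k+2))}$. Replacing each copy by its image gives a plan for $G$. ∎

## Appendix E: Analysis of Worst-Case Graphs

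*Proof of Theorem 6, part 1.* Assume $T\le2^{w/8}$, so that Lemma 1 applies with $c\le2.4B/w$. Put $k=\lceil300B/w\rceil$, so that $k/60>2c$. We look for sets $Z_0,\dots,Z_L$ of $k$ nodes, each node having a path to the output, with the following property:

> If $S\subseteq Z_i$ and $X$ is any node set with $|X|<|S|$, then all but at most $|X|$ nodes of $Z_{i-1}$ have a path to $S$ that avoids $X$.

In a BMCG, take consecutive blocks of $k$ original nodes, so that $L=\lfloor N/k\rfloor-1$. Some node of $S$ avoids $X$ together with all its proxies, which gives the property.

For a graph with at most $N$ nodes, use superconcentrators. These are acyclic graphs with $k$ inputs and $k$ outputs in which any equally many inputs and outputs are joined by vertex-disjoint paths. They exist with $O(k)$ edges (Valiant, 1976), and binary trees reduce their in-degree to two. Connect $L$ copies in series, let the $Z_i$ be the interfaces, and join $Z_L$ to one output by a binary tree. This takes $O(k(L+1))$ nodes. Any $|X|+1$ nodes of $Z_{i-1}$ have disjoint paths to $S$, one of which avoids $X$, so the property holds.

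In both cases we can take $L\ge aNw/B-2$. The theorem is trivial if that quantity is not positive.

We claim that a piece computing at least $k/2$ nodes of $Z_i$ has at least $2^i$ steps. This is clear for $i=0$. For $i>0$, mark one computing call for each of these nodes, and apply Lemma 8 with $r=2$. There are at most 16 pieces, and none has more than half the marks. So two of them each have at least $1/30$ of the marks.

Each of these two pieces computes more than $2c$ nodes of $Z_i$ and guesses at most $2c$ nodes. By the property above and the path rule, each computes at least $k-2c\ge k/2$ nodes of $Z_{i-1}$. The claim follows by induction, and applying it to the full run gives $T\ge2^L$. ∎

*Proof of Theorem 6, part 2.* Divide a topological order into blocks of $b$ nodes. To produce a block from the empty set, delegate each earlier block once and retain the at most $2b$ predecessor responses that are needed. Then compute the block. This uses at most $3b$ slots. The cost $E_s$ for block $s$ satisfies $E_s\le b+\sum_{j<s}E_j$, so $E_s\le b\,2^{s-1}$.

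For the BMCG with chains, divide the original nodes into blocks of size $b$. Hold the latest proxy response on each of the current block's chains. Delegate the earlier blocks in increasing order, advance all the chains after each one, and then finish the current block in order. The same recurrence holds with $Nb$ in place of $b$. ∎
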